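\documentclass[aps,prx,twocolumn,reprint]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\uk}{\underline{k}}
\newcommand{\us}{\underline{s}}

\begin{document}

\title{Accumulated Shadows: Near-Optimal Estimation of Many Observables\\ with a Weakly Noisy Circuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Error mitigated classical shadows estimate $M$ properties of the ideal output of a noisy circuit to accuracy $\epsilon$ at a cost proportional to $1/\epsilon^2$, however weak the noise is. Coherent algorithms need only about $\sqrt M/\epsilon$ calls to the circuit, but assume that it is noise free. We determine the cost between these limits. We assume that the circuit and its inverse suffer known Pauli noise with at most $\xi\le1$ expected faults per call, and that the bounded observables are given in advance. If the operations between calls are noise free, the worst-case number of black-box calls is $\min\{\sqrt M/\epsilon,1/\epsilon^2\}+\xi/\epsilon^2$ up to logarithmic factors. The price of noise is therefore paid once and not once per observable. Our protocol stores the signals in $M$ weakly coupled qubits, which survive many faults in a single run. This feature is necessary: protocols with $O(1/\xi)$ calls per run need $\Omega(1/\epsilon^2)$ calls as soon as $M\ge1/\xi$. For local Pauli observables we also remove the need for a noise-free interface. The same scaling holds without error correction when every two-qubit gate has known Pauli noise, provided that state preparation sufficiently dominates the gate count and that single-qubit operations, resets and idling are ideal.
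\end{abstract}

\maketitle

\section{Introduction}

Many applications of quantum computers end with the estimation of a long list of expected values in one state. Classical shadows~\cite{hkp} do this with a number of state preparations that is logarithmic in the length $M$ of the list. Jnane, Steinberg, Cai, Nguyen and Koczor~\cite{jnane} combined them with probabilistic error cancellation (PEC)~\cite{temme,endo}, so that a noisy circuit yields the properties of its ideal output. Their PEC shadows reach accuracy $\epsilon$ with failure probability $\delta$ from
\begin{equation}\label{eq:pec}
O\big(\|g\|_1^2\,L\,\epsilon^{-2}\log(M/\delta)\big)
\end{equation}
preparations. Here $L$ is the largest squared shadow norm of the observables and $\|g\|_1^2$ is the overhead of PEC.

As hardware improves, the expected number $\xi$ of faults per preparation drops below one. The overhead is then $1+O(\xi)$, and \cref{eq:pec} stops improving. Yet at $\xi=0$, algorithms based on gradient estimation need only about $\sqrt M/\epsilon$ calls to the circuit and its inverse~\cite{huggins,chj,acgn,wada,koizumi}. Ref.~\cite{jnane} proposes shadows for devices whose residual errors rule out deep coherent algorithms, especially when $M$ is large. This raises the question that we study here: is \cref{eq:pec} the best that such a device can do?

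For one observable the answer is familiar. Amplitude estimation can be cut into runs of about $1/\xi$ calls, each containing about one fault, and the cost becomes $1/\epsilon+\xi/\epsilon^2$~\cite{dkg,wang,giurgica}. For many observables this recipe fails. As we show, runs of that length need $\Omega(\min\{1,M\xi\}/\epsilon^2)$ calls, so the gain disappears at $M\approx1/\xi$. Applying PEC to longer runs costs a factor exponential in the number of faults per run. It is thus natural to expect that PEC shadows are optimal for $M\ge1/\xi$.

We prove that this expectation is false. For known Pauli noise with $\xi\le1$, and observables that are specified in advance, our results are as follows.

(a) If the operations between calls are noise free, any shadow protocol can be converted into one that uses
\begin{equation}\label{eq:main}
O\Big(\Big[\frac{\xi L}{\epsilon^2}+\frac{\sqrt{M\log(2M/\epsilon)}}{\epsilon}\Big]\log\frac{2M}{\delta}\Big)
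\end{equation}
calls. At high accuracy the factor $\|g\|_1^2\ge1$ in \cref{eq:pec} is replaced by $\xi$.

(b) In the same model the worst-case black-box cost for arbitrary bounded observables is $\min\{\sqrt M/\epsilon,1/\epsilon^2\}+\xi/\epsilon^2$, up to factors polylogarithmic in $M/\epsilon$.

(c) For local Pauli observables, \cref{eq:main} survives when all two-qubit gates of the protocol are noisy and no error correction is used. This requires that state preparation sufficiently dominates the gate count and that single-qubit operations, resets and idling are ideal.

The mechanism is the following. Each observable is coupled, with a small strength $\tau$, to its own \emph{accumulator} qubit, while the register holding the state is reset after every five calls. A fault may ruin that register, but it rotates each accumulator by only $O(\tau)$ and dephases it by only $O(\tau^2)$. The dephasing is tolerable for about $1/\tau^2\gtrsim M$ faults. The difficulty lies in the rotations, which add up coherently and depend on the states of all the other accumulators. We give two ways to cancel them inside the run. Neither multiplies the final outcome by a quasiprobability sign, so the exponential overhead does not arise.

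Several ingredients come from earlier work. Encoding expected values in phases and refining them in stages follows gradient estimation~\cite{huggins,chj,acgn}, in particular the adaptive algorithm of Ref.~\cite{wada}. These algorithms are analysed for exact calls. Weakly coupled ancillas were used for shadow tomography by Sinha~\cite{sinha}, at a cost of order $\sqrt M\log M/\epsilon^2$ copies. For arbitrary observables we use the recent shadow tomography theorem of Ref.~\cite{pgst} as a subroutine. Our lower bound in $\xi$ is the classical simulation argument of noisy metrology~\cite{dkg}. Our supporting bound for short runs is a many-observable counterpart of trade-offs studied in Refs.~\cite{burchard,giurgica,agk}. To our knowledge, no earlier protocol keeps the factor $\xi$ with only a logarithmic dependence on $M$.

\Cref{sec:prelim} fixes the model. \Cref{sec:acc} introduces accumulated shadows, \cref{sec:noisy} treats a noisy interface and \cref{sec:opt} establishes optimality. We give applications in \cref{sec:app} and conclude in \cref{sec:concl}. Proofs are in the appendices.

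\section{Preliminaries: noisy calls and shadows}\label{sec:prelim}

\subsection{Probabilistic error cancellation}

A circuit $U$ of $\nu$ gates on $N$ qubits prepares $\ket\psi=U\ket0$. We are given observables $O_1,\dots,O_M$ with $\|O_i\|\le1$ and parameters $\epsilon,\delta\in(0,1/2]$. The \emph{estimation task} is to output all $\bra\psi O_i\ket\psi$ to within $\epsilon$, with probability at least $1-\delta$.

\begin{definition}[noisy calls]\label{def:model}
A call is an execution of $U$ or $U^\dagger$ in which the $k$th gate is followed by a known Pauli channel with error probability $p_k\le1/4$, where $\sum_kp_k\le\xi\le1$. Faults are independent across gates and calls. A noise-free Pauli operator may be inserted after any gate. The gates are otherwise black boxes and may act on any number of the $N$ qubits. All operations outside the calls form the \emph{interface}.
\end{definition}

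Consider any circuit with Pauli noise, and let $\mathcal G_{\uk}$ be its noisy variant with the pattern $\uk$ of inserted Paulis. The pattern $\uk=0$ inserts nothing. Inverting each channel expresses the ideal circuit as $\sum_{\uk}g_{\uk}\mathcal G_{\uk}$, where the quasiprobabilities $g_{\uk}$ factorise over the gates and sum to one. By the Neumann series, the coefficients of the $k$th inverse channel differ from those of the identity by at most $2p_k/(1-2p_k)\le4p_k$ in $1$-norm. Hence
\begin{equation}\label{eq:Gamma}
d_{\uk}:=g_{\uk}-\delta_{\uk,0},\qquad
\Gamma:=\sum_{\uk}|d_{\uk}|\le e^{4\sum_kp_k}-1 .
\end{equation}
For a circuit made of five calls and a noise-free interface, $\Gamma=O(\xi)$.

\subsection{Classical shadows}

A shadow protocol consists of a POVM $E=\{E_l\}$ and real values $\hat o_i(l)$ with $\sum_l\hat o_i(l)E_l=O_i$. As in Ref.~\cite{jnane}, the squared shadow norm is $\|O_i\|_E^2=\|\sum_l\hat o_i(l)^2E_l\|$. It bounds the second moment of $\hat o_i$ in every state. We put $L=\max\{1,\max_i\|O_i\|_E^2\}$. Commuting observables have $L=1$, and Pauli strings of weight at most $q$ have $L\le3^q$ under random Pauli measurements~\cite{hkp}.

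We also use the following result~\cite[Theorem 1.1]{pgst}. For any $M\ge2$ observables of norm at most one, in any dimension, a collective measurement on $O(\log M\log(M/\delta)/\epsilon^2)$ copies of a state estimates all their expected values to within $\epsilon$ with probability $1-\delta$.

Throughout, $\ell=\lceil C_0\log(2M/\epsilon)\rceil$ for a sufficiently large absolute constant $C_0$.

\section{Accumulated shadows}\label{sec:acc}

Our protocols work in stages. At the start of a stage we hold estimates $m_i\in[-1,1]$ such that
\begin{equation}
B_i:=\tfrac12(O_i-m_i),\quad \mu_i:=\bra\psi B_i\ket\psi,\quad |\mu_i|\le\Delta .
\end{equation}
Initially $m_i=0$ and $\Delta=1/2$. The stage finds $\hat\mu_i$ with $|\hat\mu_i-\mu_i|\le\Delta/2$. We replace $m_i$ by $m_i+2\hat\mu_i$, clipped to $[-1,1]$, and halve $\Delta$. We stop once $\Delta\le\epsilon/2$.

\subsection{Weak rounds}

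We use $M$ accumulator qubits and label their $Z$ eigenstates by $x\in\{\pm1\}^M$. We also use a small \emph{pointer} register with an integer-valued observable $\hat t$. The system and the pointer together form the work register. A \emph{kick} applies, controlled on $x$, the unitary
\begin{equation}
V_x=\exp(i\,h_x\otimes\hat t\,),\qquad h_x=\tau\sum_{j}x_jB_j .
\end{equation}

In \cref{app:round} we construct pointer states $\ket\alpha,\ket\beta$ such that, for real $h$,
\begin{equation}\label{eq:pointer}
\bra\beta e^{ih\hat t}\ket\alpha=\tfrac12\big(1+ir(h)\big).
\end{equation}
Here $r$ is real, $|r|\le1$, and $|r(h)-\kappa h|\le e^{-\ell}$ for $|h|\le1$, with an absolute constant $\kappa\in(0,1]$. The pointer has $O(K)$ levels and $\|\hat t\|=O(K)$, where $K=O(\ell^2)$, while $\langle\hat t^4\rangle=O(1)$ in both states.

Write $\ket{\psi_\alpha}=\ket\psi\ket\alpha$ and $\ket{\psi_\beta}=\ket\psi\ket\beta$. The reflections $S_\alpha=2\ket{\psi_\alpha}\bra{\psi_\alpha}-1$ and $S_\beta=1-2\ket{\psi_\beta}\bra{\psi_\beta}$ each take two calls, and no controlled calls are needed.

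\begin{definition}[round]
A round prepares a fresh work register in the state
\begin{equation}\label{eq:round}
\ket{\phi(x)}=V_xS_\alpha V_x^\dagger S_\beta V_x\ket{\psi_\alpha},
\end{equation}
controlled on the accumulators, and then discards it. It uses five calls.
\end{definition}

This is a linear combination of unitaries followed by one step of amplitude amplification, as in Ref.~\cite{berry}. We regard each kick as lasting unit time. A time $v\in[0,3]$ then labels a point inside the round, and $s(v)=+1,-1,+1$ is the sign of the kick in progress.

Fix an accumulator $i$, and let $x^\pm$ be $x$ with its $i$th entry set to $\pm1$. A round multiplies the coherence between these two states by
\begin{equation}
z=\langle\phi(x^-)|\phi(x^+)\rangle .
\end{equation}
Put $\Sigma_i=X_i-iY_i$. If the accumulators start in $\ket+^{\otimes M}$, then $\langle\Sigma_i\rangle$ is the average over uniform $x$ of the product of all such factors. The next two lemmas describe them.

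\begin{lemma}[ideal round]\label{lem:ideal}
If $\tau^2M\ell\le1/15$, the factor of a noise-free round satisfies
\begin{equation*}
\E_x\big|z_{id}-1-2i\kappa\tau\mu_i\big|=O\big(\tau^2\sqrt M\Delta+e^{-\ell}\big).
\end{equation*}
\end{lemma}

\begin{lemma}[faulty round]\label{lem:fault}
Replace each call by an arbitrary unitary on the system, give each kick an arbitrary sign $s(v)$, and stop the round at any time $v_0\le3$. Then $\langle\hat t^2\rangle=O(1)$ and $z=1+2ia+O(\tau^2)$. The \emph{drift}
\begin{equation}\label{eq:drift}
a=\tau\int_0^{v_0}s(v)\,\langle B_i\otimes\hat t\,\rangle_v\,dv=O(\tau)
\end{equation}
is real and is evaluated in the branch $x^-$.
\end{lemma}

\subsection{Details of the protocol}

By \cref{eq:drift}, the unwanted rotation of accumulator $i$ is itself a combination of expected values of $B_i$. A PEC shadow can therefore estimate all $M$ rotations at once. The rotations depend on $x$, which must not be measured. We thus collect the shadow in rounds that are controlled by the same accumulators. These rounds are weak too, so they reveal little about any single $x_i$. They add a drift of their own, which we include in the quantity to be estimated.

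For a small absolute constant $\lambda$, set
\begin{equation}\label{eq:par}
\tau=\lambda^4\min\Big\{\frac1{\sqrt{M\ell}},\frac\Delta{\xi L}\Big\},\qquad
R=\Big\lceil\frac1{4\tau\Delta}\Big\rceil,
\end{equation}
and $n=\lfloor R\Gamma\rfloor$, with $\Gamma$ from \cref{eq:Gamma} for one round. One run consists of the following steps.
\begin{itemize}
\item Prepare the accumulators in $\ket+^{\otimes M}$ and apply $R$ noisy rounds without any mitigation.
\item Apply $n$ \emph{shadow rounds}. In each, draw $\uk$ with probability $|d_{\uk}|/\Gamma$ and $v$ uniformly from $[0,3]$. Execute the variant $\uk$ up to time $v$. Measure $\hat t$ and the POVM $E$, with outcomes $t$ and $l$, and record the weight
\begin{equation}\label{eq:w}
w=2\tau s(v)\big[n(3-v)-3R\Gamma\,\sign(d_{\uk})\big]\,t .
\end{equation}
\item Let $\hat b_i$ be the mean of $w\,(\hat o_i(l)-m_i)/2$ over the shadow rounds, or zero if $n=0$.
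\item Apply $e^{-i\hat b_iZ_i/2}$ to each accumulator and measure $Y_i$.
\end{itemize}

\subsection{Rigorous performance guarantees}

We show in \cref{app:main} that $-\langle Y_i\rangle=\sin(2\kappa R\tau\mu_i)+O(\lambda)$ for every $i$. A logarithmic number of runs therefore completes a stage.

\begin{theorem}[accumulated shadows]\label{thm:main}
Assume noisy calls as in \cref{def:model} and a noise-free interface. For any shadow protocol, the estimation task can be solved with
\begin{equation*}
T=O\Big(\Big[\frac{\xi L}{\epsilon^2}+\frac{\sqrt{M\ell}}{\epsilon}\Big]\log\frac{2M}\delta\Big)
\end{equation*}
calls. If the outputs of the shadow rounds may be measured collectively, the same bound holds for arbitrary observables of norm at most one with $L=\ell^6$.
\end{theorem}

The bound depends on the circuit only through $\xi$. The expected number of faults in a run can be of order $\xi R$, which is unbounded as $\epsilon\to0$.

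\section{Mitigating a noisy interface}\label{sec:noisy}

We now let the interface be noisy as well. Its two-qubit gates are CNOT gates and $ZZ$ rotations between arbitrary pairs of qubits. Each is followed by a known Pauli channel on its two qubits, with error probability at most $p\le1/4$, independently of all other faults. This includes the gates that act on the accumulators. Single-qubit gates, measurements, resets and idle qubits are ideal.

An accumulator now survives for a limited number of rounds. We must therefore average many runs, and the additive error $O(\lambda)$ of the previous section is no longer acceptable. A symmetry makes the error proportional to $\Delta$ instead.

Let the $O_i$ be Pauli strings of weight at most $q$. For each run we draw a random Pauli measurement basis and keep only the observables that are diagonal in it. The terms within a kick then commute. A kick is \emph{reversed} by applying $X$ to all accumulators before and after it. Let $\mathcal C_{\uk}^{\us}$ be the channel on the accumulators of the noisy round with insertions $\uk$, where $\us\in\{\pm\}^3$ specifies which kicks are reversed. The quasiprobabilities $g_{\uk}$ now refer to all gates of the round.

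In each round we sample as follows. A variant with $g_{\uk}>0$ has weight $g_{\uk}$ and is executed without reversals. A variant with $g_{\uk}<0$ is executed with one of the seven other patterns $\us$, each having weight $|g_{\uk}|$. This distribution is easily obtained from $|g_{\uk}|/\|g\|_1$ by rejection sampling. The total weight is $W=1+8\sum_{g_{\uk}<0}|g_{\uk}|$, and the average channel is
\begin{equation}\label{eq:junk}
\mathcal E=\frac{\mathcal C_{id}+\mathcal J}{W},\qquad
\mathcal J=\sum_{g_{\uk}<0}|g_{\uk}|\sum_{\us\in\{\pm\}^3}\mathcal C_{\uk}^{\us}.
\end{equation}
Mixing a target with an implementable operation to remove negativity is the idea behind robustness measures~\cite{vidal}. What matters here is the choice of $\mathcal J$. It has no drift apart from direct faults on the accumulator, and it is exactly invariant under flipping all accumulators. It can therefore damp the signal but cannot create a false one. No signs are used in post-processing.

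\begin{theorem}[all two-qubit gates noisy]\label{thm:noisy}
Let the $O_i$ be Pauli strings of weight at most $q$, with noisy calls as in \cref{def:model} and the noisy interface above. Suppose that
\begin{equation*}
\xi':=\xi+p\,(N+qM)\,\ell^6\le1 .
\end{equation*}
Then the estimation task can be solved with
\begin{equation*}
T=O\Big(3^q\Big[\frac{\xi'}{\epsilon^2}+\frac{\sqrt{M\ell}}{\epsilon}\Big]\log\frac{2M}\delta\Big)
\end{equation*}
calls and $O(N+\ell^2+qM\log\ell)$ further two-qubit gates per call.
\end{theorem}

The proof is in \cref{app:noisy}. If all gates have the same error probability $p$, so that $\xi=p\nu$, then $\xi'\le2\xi$ whenever $\nu\ge(N+qM)\ell^6$.

\section{Optimality}\label{sec:opt}

We say that a protocol has \emph{run length} $D$ if it consists of runs with at most $D$ calls each, and only classical information passes between runs. Each run, including its number of calls, may be chosen using earlier outcomes. Within a run we allow arbitrary noise-free operations and ancillas. Every protocol with at most $T$ calls has run length $T$.

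\begin{theorem}[lower bounds]\label{thm:lower}
Let $\epsilon\le1/100$, and let the $O_i$ be any $M$ distinct non-identity Pauli $Z$ strings. Suppose the register has sufficiently many qubits outside their supports, a number that depends only on $\epsilon$. Consider a protocol that solves the estimation task with $\delta=1/3$ for every black-box $U$, using at most $T$ calls.

(a) There is a noise model as in \cref{def:model} for which $T\ge\xi/(48\epsilon^2)$.

(b) If the run length is $D$, then $T=\Omega(\min\{1,M/D\}/\epsilon^2)$, even if the calls are noise free.
\end{theorem}

In the hard instances, constructed in \cref{app:lower}, $U$ is a single black-box gate. Part (b) then holds a fortiori if this gate is followed by noise.

\begin{corollary}[optimal cost]\label{cor:opt}
Let $\epsilon\le1/100$ and $\delta=1/3$, and let the interface be noise free. In the worst case over $N$, the bounded observables, and the circuits and noise models of \cref{def:model}, the optimal number of calls is
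\begin{equation*}
\widetilde\Theta\Big(\min\Big\{\frac{\sqrt M}{\epsilon},\frac1{\epsilon^2}\Big\}+\frac{\xi}{\epsilon^2}\Big).
\end{equation*}
The tilde hides factors polylogarithmic in $M/\epsilon$.
\end{corollary}

\begin{proof}
For the lower bound combine part (a) with part (b) for $D=T$. For the upper bound use \cref{thm:main} if $M\le\epsilon^{-2}$. Otherwise sample PEC variants of one call, store the sign in a flag qubit, and apply shadow tomography~\cite{pgst} to the observables $Z\otimes O_i$ with accuracy $\epsilon/\|g\|_1=\Omega(\epsilon)$.
\end{proof}

Up to logarithms there are three regimes. Sampling is optimal for $\epsilon\ge1/\sqrt M$. The noise-free cost $\sqrt M/\epsilon$ is attainable for $\xi/\sqrt M\le\epsilon\le1/\sqrt M$. Below that range the cost is $\xi/\epsilon^2$, as for a single observable.

Part (b) also shows that long runs are unavoidable. Take $Z$ strings with $M\ge1/\xi$ and $\epsilon\le\xi/\sqrt{M\ell}$. \Cref{thm:main} uses $O(\xi\log(2M)/\epsilon^2)$ calls, whereas run length $O(1/\xi)$ requires $\Omega(1/\epsilon^2)$. When $\xi\log(2M)$ is sufficiently small, matching our cost requires $\xi D=\Omega(M/\log M)$. At fault rate $\xi$, the longest runs must then contain that many faults on average.

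\section{Applications}\label{sec:app}

\subsection{Local properties and entropies}

The numerical examples of Ref.~\cite{jnane} concern local Pauli strings and subsystem purities in ground states. For constant $q$, \cref{thm:noisy} gives all $M=O(N^q)$ strings of weight at most $q$ from $O(\xi\log(N/\delta)/\epsilon^2)$ calls, once $\epsilon\le\xi/\sqrt{M\ell}$ and $\xi'=O(\xi)$. For strings on neighbouring sites of a lattice $M=O(N)$. With equal gate error rates, the condition on $\xi'$ then holds as soon as the circuit has of order $\ell^6$ gates per qubit.

The same estimates give the purity $2^{-q}\sum_P\langle P\rangle^2$ of every $q$-qubit subsystem. Since $\sum_P|\langle P\rangle|\le2^{3q/2}$, the error is at most $2^{q/2+1}\epsilon+2^q\epsilon^2$. Local R\'enyi entropies therefore inherit the saving.

\subsection{Fidelities}

Rank-one projectors have $L=O(1)$ under random Clifford measurements~\cite{hkp}. With a noise-free interface, \cref{thm:main} thus gives the fidelities of the ideal state with $M$ known pure states. For $\epsilon\le\xi/\sqrt{M\ell}$ this takes $O(\xi\log(2M/\delta)/\epsilon^2)$ calls, with only one copy of the system present at any time.

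\section{Discussion and Conclusion}\label{sec:concl}

We have determined, up to logarithms, how many black-box calls to a weakly noisy circuit are needed to estimate many properties of its ideal output. At high accuracy the cost keeps falling in proportion to the error rate, even when the number of properties far exceeds $1/\xi$. For local Pauli observables this gain does not require error correction.

There is no conflict with the exponential lower bounds on error mitigation~\cite{takagi,tsubouchi,quek}. We still need $\xi\le1$ for one call, and we reset the work register after each round. Our results show that this limit need not apply to the coherent algorithm built from those calls.

The gain has a price. Unlike PEC shadows, our protocols need the observables in advance, $M$ extra qubits and the inverse circuit. Like PEC shadows, they assume that the noise is known exactly. \Cref{thm:noisy} also assumes that the accumulators do not decay while they wait. Our bounds are asymptotic, and we have not optimised the constants or the powers of $\ell$. It remains to find the crossover with PEC shadows on realistic devices, and to extend \cref{thm:noisy} beyond local Pauli observables.

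\appendix

\section{Details of a round}\label{app:round}

\subsection{The pointer}

Multiply $h$ by an even cutoff of Gevrey class $2$ that equals one on $[-1,1]$ and is supported in $(-\pi,\pi)$. Extend the product with period $2\pi$. Its $j$th derivative is bounded by $C^{j+1}(j!)^2$, so integration by parts shows that its Fourier coefficients are $O(e^{-c\sqrt t})$ for some $c>0$. After rescaling we obtain real $c_t$ and $\kappa\in(0,1]$ with
\begin{equation*}
\sum_{t\ge1}|c_t|=1,\qquad\sum_{t\ge1}c_t\sin(th)=\kappa h\quad(|h|\le1).
\end{equation*}
Choose $K\ge2$ with $K=O(\ell^2)$ and $\epsilon_K:=\sum_{t>K}|c_t|\le e^{-\ell}$. Put $r(h)=\sum_{t\le K}c_t\sin(th)$.

Then $(1+ir(h))/2=\sum_{|t|\le K}f_te^{ith}$ with $f_0=1/2$ and $f_{\pm t}=\pm c_t/4$. The unit vectors
\begin{align*}
\ket\alpha&=\sum_t\sqrt{|f_t|}\ket t+\sqrt{\epsilon_K/2}\,\ket{K+1},\\
\ket\beta&=\sum_t\sign(f_t)\sqrt{|f_t|}\ket t+\sqrt{\epsilon_K/2}\,\ket{-K-1}
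\end{align*}
satisfy \cref{eq:pointer}. In both, $\langle\hat t^4\rangle\le\sum_{t\ge1}t^4|c_t|=O(1)$.

\subsection{Proof of \cref{lem:fault}}

Treat $u=x_i\in[-1,1]$ as a continuous variable and let $\phi(u)$ be the final work state. Use the norms $\|\Phi\|_{(j)}=\|(1+|\hat t|)^j\Phi\|$ for $j=0,1,2$. They are $O(1)$ for the initial state and are preserved by system unitaries and by complete or partial kicks. Each reflection increases them by at most a constant factor, because
\begin{equation*}
\big\|(\ket0\bra0\otimes\ket\alpha\bra\alpha)\Phi\big\|_{(j)}\le\|\alpha\|_{(j)}\|\Phi\|,
\end{equation*}
and likewise for $\beta$. In particular $\langle\hat t^2\rangle=O(1)$.

A kick is block diagonal in $t$. By Duhamel's formula, the $j$th derivative in $u$ of block $t$ has norm at most $(\tau|t|)^j$. The product rule over the three kicks gives $\|\phi'\|=O(\tau)$ and $\|\phi''\|=O(\tau^2)$. Taylor's theorem at $u=-1$ now yields
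\begin{equation*}
z=1+2\langle\phi(-1)|\phi'(-1)\rangle+O(\tau^2).
\end{equation*}
Duhamel's formula identifies $\langle\phi|\phi'\rangle$ with $ia$, where $a$ is given by \cref{eq:drift}. \qed

\subsection{Proof of \cref{lem:ideal}}

Let $\eta(x)=\bra\psi r(h_x)\ket\psi$ and write
\begin{equation*}
\eta(x)=\kappa\tau\sum_jx_j\mu_j+\varrho(x).
\end{equation*}
For all real $h$ we have $|r(h)-\kappa h|\le e^{-\ell}+2|h|^\ell$. In the expansion of $\E_x\bra\psi h_x^{2\ell}\ket\psi$, only index sequences in which every index occurs an even number of times survive. There are at most $(2\ell M)^\ell$ of them, and each term has modulus at most $\tau^{2\ell}$, whether or not the $B_j$ commute. The moment is thus at most $(2\ell M\tau^2)^\ell\le e^{-2\ell}$. It follows that
\begin{equation}\label{eq:eta}
\E_x\varrho^2\le10e^{-2\ell},\qquad\E_x|\eta|\le\tau\sqrt M\Delta+4e^{-\ell}.
\end{equation}

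Put $\Phi_x=V_x\psi_\alpha$. By \cref{eq:pointer}, $\langle\psi_\beta|\Phi_x\rangle=(1+i\eta)/2$. Since $V_xS_\alpha V_x^\dagger=2\ket{\Phi_x}\bra{\Phi_x}-1$, \cref{eq:round} becomes
\begin{equation*}
\phi(x)=(1+i\eta)\,\psi_\beta-\eta^2\,\Phi_x .
\end{equation*}
Use subscripts $\pm$ for values at $x^\pm$, and let $\bar\eta=|\eta_+|+|\eta_-|\le2$. We have $\|\Phi_+-\Phi_-\|\le2\tau\|\hat t\alpha\|=O(\tau)$, and hence $|\eta_+-\eta_-|=O(\tau)$. Therefore
\begin{align*}
\phi_+-\phi_-&=i(\eta_+-\eta_-)\psi_\beta+O(\bar\eta\tau),\\
\langle\phi_-|\psi_\beta\rangle&=1+O(\bar\eta).
\end{align*}
Substituting into $z_{id}=1+\langle\phi_-|\phi_+-\phi_-\rangle$ gives
\begin{equation*}
z_{id}=1+2i\kappa\tau\mu_i+i(\varrho_+-\varrho_-)+O(\bar\eta\tau).
\end{equation*}
Averaging the error with \cref{eq:eta} proves the lemma. \qed

\section{Proof of \cref{thm:main}}\label{app:main}

In the error estimates of this appendix and the next, implied constants do not depend on $\lambda$ or $C_0$. We fix $\lambda$ first and $C_0$ afterwards.

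In the single-copy case we may assume $L\le M$, since measuring a uniformly random observable is a shadow protocol with that bound. In both cases, then, $L\le M\ell^6$. Every stage has $\Delta>\epsilon/2$, so $\tau\ge\lambda^4\epsilon/(2M\ell^6)$. For large $C_0$, \cref{eq:par} gives
\begin{equation}\label{eq:small}
\begin{gathered}
e^{-\ell}\le\lambda\tau\Delta,\qquad\tfrac14\le R\tau\Delta\le\tfrac12,\\
R\xi\tau^2L\le\lambda^4,\qquad n\tau^2L=O(\lambda^4).
\end{gathered}
\end{equation}
Fix $i$ and put $\theta_i=2\kappa R\tau\mu_i\in[-1,1]$.

\emph{Unmitigated rounds.} Let $\bar z$ and $\bar a$ be the averages of $z$ and $a$ over the faults of one round. A fault occurs with probability at most $5\xi$. Applying \cref{lem:fault} to each faulty round and to the ideal round gives
\begin{equation*}
\bar z=z_{id}+2i(\bar a-a_{id})+O(\xi\tau^2),\qquad\bar a-a_{id}=O(\xi\tau).
\end{equation*}
The real number $\omega=2\kappa\tau\mu_i+2(\bar a-a_{id})$ satisfies $\omega^2=O(\tau^2\Delta+\xi\tau^2)$. By \cref{lem:ideal},
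\begin{equation*}
\E_x|\bar z-e^{i\omega}|=O\big(\tau^2\sqrt M\Delta+e^{-\ell}+\xi\tau^2\big).
\end{equation*}
Both numbers lie in the unit disc, so $|\bar z^R-e^{iR\omega}|\le R|\bar z-e^{i\omega}|$. With \cref{eq:small} we obtain
\begin{equation}\label{eq:signal}
\E_x\big|\bar z^R-e^{i\theta_i+2iR(\bar a-a_{id})}\big|=O(\lambda).
\end{equation}

\emph{Disturbance from the shadow rounds.} Purify their random choices and faults, whose distribution is independent of $x$, and defer their measurements. In the branches $x^\pm$ the $n$ rounds then produce pure states $\Psi_\pm$. By \cref{lem:fault},
\begin{equation*}
\langle\Psi_-|\Psi_+\rangle=e^{2ina_c}+O(n\tau^2),
\end{equation*}
where $a_c$ is the mean drift of a shadow round. Hence $\|\Psi_+-e^{2ina_c}\Psi_-\|=O(\tau\sqrt n)=O(\lambda)$.

Let $F$ be the integral of $e^{-i\hat b_i}$ against the POVM of the deferred measurements, so that $\|F\|\le1$. The shadow rounds and the final rotation together multiply the coherence by
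\begin{equation}\label{eq:feed}
\bra{\Psi_-}F\ket{\Psi_+}=e^{2ina_c}\,\E\big[e^{-i\hat b_i}\,\big|\,x^-\big]+O(\lambda).
\end{equation}
The rotations of the other accumulators do not affect $\Sigma_i$. It remains to show that in the branch $x^-$ the estimate $\hat b_i$ is close to
\begin{equation*}
b_i:=2R(\bar a-a_{id})+2na_c .
\end{equation*}

\emph{Accuracy of the shadow.} Let $y(\uk,v)$ be the expected value of $B_i\otimes\hat t$ at time $v$ in the noisy variant $\uk$. The mean drift of the complete variant is $\bar a_{\uk}=\tau\int_0^3s\,y\,dv$. The PEC identity gives $a_{id}=\sum_{\uk}g_{\uk}\bar a_{\uk}$, and $\bar a=\bar a_0$. Thus
\begin{equation*}
\bar a-a_{id}=-\sum_{\uk}d_{\uk}\bar a_{\uk}.
\end{equation*}
If $n=0$, then $R\Gamma<1$ and $b_i=O(\tau)=O(\lambda)$, so $\hat b_i=0$ suffices.

Suppose $n\ge1$. A shadow round is still running at time $v$ with probability $1-v/3$. Therefore
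\begin{align*}
\bar a-a_{id}&=-3\tau\Gamma\,\E_{\uk,v}[\sign(d_{\uk})\,s\,y],\\
a_c&=\tau\,\E_{\uk,v}[(3-v)\,s\,y].
\end{align*}
Comparison with \cref{eq:w} shows that $b_i=\E[w\,\tr(\sigma B_i)]$, where $\sigma$ is the system state conditioned on $\uk$, $v$ and $t$. So $\hat b_i$ is unbiased.

Since $R\Gamma\le2n$, we have $|w|\le18n\tau|t|$, and \cref{lem:fault} gives $\E w^2=O(n^2\tau^2)$. The second moment of $(\hat o_i-m_i)/2$ is at most $L$ in every state. Within the branch $x^-$ the shadow rounds are independent, so
\begin{equation*}
\mathrm{Var}[\hat b_i]=O(n\tau^2L)=O(\lambda^4).
\end{equation*}
Consequently $\E[e^{-i\hat b_i}|x^-]=e^{-ib_i}+O(\lambda)$.

In the collective case we do not measure $E$. We attach to each system copy a flag qubit with $\langle Z\rangle=w/w_{\max}$, where $w_{\max}=O(n\tau K)$ bounds $|w|$. Averaged over the labels, the $n$ flagged copies are independent and identical within the branch $x^-$. Apply shadow tomography~\cite{pgst} to $Z\otimes B_1,\dots,Z\otimes B_M$ with failure probability $\lambda$, and multiply the results by $w_{\max}$. Except with probability $\lambda$, the error is
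\begin{equation*}
O\big(n\tau K\ell/\sqrt{\lambda n}\big)=O\big(\sqrt{n\tau^2\ell^6/\lambda}\big)=O(\lambda).
\end{equation*}
The same conclusion follows.

\emph{Completing the stages.} Combining this with \cref{eq:signal,eq:feed} gives $\langle\Sigma_i\rangle=e^{i\theta_i}+O(\lambda)$. Hence $-\langle Y_i\rangle=\sin\theta_i+O(\lambda)$.

Take $\lambda$ small. By Hoeffding's inequality and a union bound, $O(\log(2M/\delta'))$ runs determine all $\theta_i$ to within $\kappa/4$ with probability $1-\delta'$. As $R\tau\ge1/(4\Delta)$, this determines all $\mu_i$ to within $\Delta/2$. Each run uses at most
\begin{equation*}
5(R+n)=O\big(\sqrt{M\ell}/\Delta+\xi L/\Delta^2\big)
\end{equation*}
calls. Number the stages $j=0,1,\dots$ from the last one backwards and give stage $j$ the failure probability $\delta'=2^{-j-1}\delta$. Its value of $\Delta$ exceeds $2^{j-1}\epsilon$. Since $\sum_j2^{-j}(1+j)$ converges, the total cost is as claimed. \qed

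\section{Proof of \cref{thm:noisy}}\label{app:noisy}

Set $\tau=\lambda/\sqrt{M\ell}$, with $C_0$ large enough that $e^{-\ell}\le\lambda\tau\Delta$. Fix the Pauli basis of a run and a retained observable $i$. After single-qubit rotations, all retained observables are $Z$ strings.

\subsection{The circuit of a round}

Store the pointer in binary. Then $\hat t$ is a combination of the identity and $O(\log K)$ operators $Z$, with coefficients of total modulus $O(K)$. For each accumulator $j$, a kick consists of $O(\log K)$ rotations $\exp(i\varphi Z_j\otimes Q)$ with $\sum|\varphi|=O(K\tau)$. Here $Q$ is a $Z$ string of weight at most $q+1$ on the work register.

We implement each rotation by collecting the parity $Q$ on one work qubit with CNOT gates, applying one $ZZ$ rotation, and undoing the CNOT gates. If $Q=1$ a single-qubit rotation suffices. Pointer preparation and the reflections take $O(N+K)$ two-qubit gates by standard constructions, with ancillas that we include in the work register. The interface of one round thus has total error rate
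\begin{equation*}
\zeta=O\big(p(N+K+qM\log K)\big),
\end{equation*}
and $O(\log K)$ noisy gates touch each accumulator. Both $\xi+K^2\zeta$ and $pM\ell\log K$ are $O(\xi')$. By \cref{eq:Gamma}, $W-1=O(\xi+\zeta)=O(1)$.

\subsection{The added channel is gentle}

Let $e$ denote a pattern of Paulis obtained by multiplying insertions and faults, and let $\mathcal C^{\us}[e]$ be the corresponding channel on the accumulators. Then
\begin{equation*}
\mathcal J=\sum_e\pi(e)\sum_{\us}\mathcal C^{\us}[e],\qquad8\sum_e\pi(e)=W-1,
\end{equation*}
with $\pi\ge0$ independent of $\us$. The measure $\pi$ is dominated by a product over gates whose $k$th factor has mass $1+O(p_k)$, of which $O(p_k)$ lies off the identity. So for any set of gates, the patterns that are nontrivial on it have weight at most a constant times the total error rate of that set.

In particular, patterns that are nontrivial at a gate touching accumulator $i$ have weight $O(p\log K)$. For any other pattern, the round maps $\ket x$ to $\ket{x'}\ket{\phi^{\us}(x)}$, where $x'$ differs from $x$ by a fixed set of flips not involving $i$. The adjoint channel therefore multiplies $\Sigma_i$ by the diagonal operator with entries
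\begin{equation*}
z^{\us}=\langle\phi^{\us}(x^-)|\phi^{\us}(x^+)\rangle .
\end{equation*}

The state $\phi^{\us}$ depends on $u=x_i$ only through the rotation angles $\pm u\varphi$. Its second derivative is thus $O(K^2\tau^2)$, and Taylor's theorem gives
\begin{equation*}
z^{\us}=1+2i\sum_{j=1}^3s_ja_j+O(K^2\tau^2).
\end{equation*}
Here $a_j$ is a fixed linear combination of expected values of $Z$ on work qubits, taken at the rotations of kick $j$. If $e$ is trivial on the whole interface, \cref{lem:fault} improves the remainder to $O(\tau^2)$.

Every gate inside a kick, including every Pauli error, maps computational basis states to computational basis states up to a phase. The populations of the work register during kick $j$ are therefore independent of the angles in that kick. So $a_j$ depends on $\us$ only through $s_1,\dots,s_{j-1}$, and the first-order terms cancel in the sum over $\us$.

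Patterns that are nontrivial on the interface have weight $O(\zeta)$. Adding the three kinds of patterns gives
\begin{align}
\|\mathcal J^\dagger(\Sigma_i)-(W-1)\Sigma_i\|
&=O\big(\tau^2(\xi+K^2\zeta)+p\log K\big)\nonumber\\
&=O(\lambda^{-2}\tau^2\xi').\label{eq:J}
\end{align}

\subsection{The signal}

Let $\mathcal X$ flip all accumulators and write $\mathcal F'=\mathcal X\mathcal F\mathcal X$ for any map $\mathcal F$. The accumulators are touched only during kicks, so conjugation by $\mathcal X$ replaces $\us$ by $-\us$. Hence $\mathcal J'=\mathcal J$, and by \cref{eq:junk}
\begin{equation}\label{eq:sym}
\mathcal E-\mathcal E'=(\mathcal C_{id}-\mathcal C_{id}')/W .
\end{equation}

Let $\mathcal S$ be the space of operators $A=\Sigma_iA_++\Sigma_i^\dagger A_-$, with $A_\pm$ diagonal on the other accumulators. Let $\|\cdot\|_*$ be the trace norm divided by the dimension. For $A\in\mathcal S$ we have $|\bra+A\ket+|\le\|A\|_*$, where $\ket+$ is the initial state of all accumulators. Each $\mathcal C^{\us}[e]$ multiplies matrix elements by overlaps and then flips some qubits. Its adjoint thus preserves $\mathcal S$. Being unital and trace preserving, it contracts both $\|\cdot\|$ and $\|\cdot\|_*$.

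Define $\mathcal D(A)=2i\kappa\tau\mu_i(\Sigma_iA_+-\Sigma_i^\dagger A_-)$, so that $\|\mathcal D(A)\|_*\le2\tau\Delta\|A\|_*$. The map $\mathcal C_{id}^\dagger$ multiplies $A_+$ by $z_{id}$ and $A_-$ by its conjugate. For $A\in\mathcal S$ with $\|A\|\le2$, \cref{lem:ideal} gives
\begin{equation}\label{eq:gen}
\begin{aligned}
\|\mathcal C_{id}^\dagger(A)-A-\mathcal D(A)\|_*&=O(\lambda\tau\Delta),\\
\|\mathcal C_{id}'^\dagger(A)-A+\mathcal D(A)\|_*&=O(\lambda\tau\Delta).
\end{aligned}
\end{equation}
By \cref{eq:J,eq:gen}, both $\mathcal E^\dagger$ and $\mathcal E'^\dagger$ move $\Sigma_i$ by at most
\begin{equation*}
\vartheta:=C(\tau\Delta+\lambda^{-2}\tau^2\xi')
\end{equation*}
in $\|\cdot\|_*$, for an absolute constant $C\ge1$. We let a run consist of $R=\lceil\lambda/\vartheta\rceil$ rounds, followed by a measurement of every $Y_j$. By contractivity, for $j<R$ the $j$th power of either adjoint moves $\Sigma_i$ by at most $j\vartheta\le\lambda$.

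Let $\chi=\bra+(\mathcal E^\dagger)^R(\Sigma_i)\ket+$. The flip $\mathcal X$ fixes $\ket+$ and exchanges $\Sigma_i$ with $\Sigma_i^\dagger$. The same expression with $\mathcal E'$ therefore equals $\bar\chi$. Telescoping gives
\begin{equation*}
\chi-\bar\chi=\sum_{j=0}^{R-1}\bra+(\mathcal E'^\dagger)^{R-1-j}(\mathcal E-\mathcal E')^\dagger(\mathcal E^\dagger)^j(\Sigma_i)\ket+ .
\end{equation*}
By \cref{eq:sym,eq:gen},
\begin{equation*}
W(\mathcal E-\mathcal E')^\dagger(\mathcal E^\dagger)^j(\Sigma_i)=4i\kappa\tau\mu_i\Sigma_i+O(\lambda\tau\Delta)
\end{equation*}
in $\|\cdot\|_*$. Moreover $\bra+(\mathcal E'^\dagger)^{R-1-j}(\Sigma_i)\ket+=1+O(\lambda)$. We conclude that
\begin{equation*}
-\langle Y_i\rangle=\mathrm{Im}\,\chi=\frac{2\kappa R\tau}{W}\big(\mu_i+O(\lambda\Delta)\big).
\end{equation*}

For small $\lambda$, the estimator $-WY_i/(2\kappa R\tau)$ has bias at most $\Delta/4$ in every basis that retains $i$. Its magnitude is $O(1/(R\tau))$, and $R\tau\Delta\le1$. Each observable is retained with probability at least $3^{-q}$. By the Chernoff and Hoeffding inequalities, $O(3^q\log(2M/\delta')/(R\tau\Delta)^2)$ runs complete the stage with probability $1-\delta'$. Each run uses $5R$ calls, and for fixed $\lambda$
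\begin{equation*}
\frac{R}{(R\tau\Delta)^2}\le\frac{\vartheta}{\lambda\tau^2\Delta^2}=O\Big(\frac{\sqrt{M\ell}}\Delta+\frac{\xi'}{\Delta^2}\Big).
\end{equation*}
Summing over the stages as in \cref{app:main} proves the theorem. \qed

\section{Proof of \cref{thm:lower}}\label{app:lower}

\subsection{The cost of noise}

On one qubit in the support of $O_1$, let $U=e^{-i(\pi/2+\theta)Y/2}$ with $\theta=\pm\arcsin(2\epsilon)$. The expected value of $O_1$ is $\mp2\epsilon$, so the protocol must find the sign of $\theta$. Let each call be followed by a $Y$ error with probability $p=\xi/4$.

Define $\varphi\in(0,\pi/2)$ by $\cos\varphi=(1-2p)\cos\theta$. Up to a fixed rotation, a noisy call is the mixture of $Y$ rotations by $\pm\varphi$ with probabilities $(1\pm b)/2$, where $b=(1-2p)\sin\theta/\sin\varphi$. The inverse call is the same mixture with the angles reversed. Only the sign of $b$ depends on the hypothesis, so the protocol can be simulated from $T$ coin flips of bias $b$.

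Since $\sin^2\varphi\ge4p(1-p)\ge3p$, we have $b^2\le16\epsilon^2/(3\xi)$. The squared total variation distance between the two coin sequences is at most $1-(1-b^2)^T\le Tb^2$. It must be at least $1/9$, which proves part (a).

\subsection{Fisher information of a run}

The next lemma uses the purified description of a random oracle introduced by Zhandry~\cite{zhandry}.

\begin{lemma}\label{lem:fisher}
Let $q_\theta$, $\theta\in\mathbb R^m$, be a smooth family of positive distributions on a finite set. Suppose the scores $s_i=\partial_i\log q_\theta$ obey $|s_i|\le1$ and $\E(\sum_ic_is_i)^2\le\|c\|_2^2$ for all $c$. Let $f$ be a finite table of independent samples from $q_\theta$. For any algorithm with $d$ quantum queries to $f$, the Fisher informations $F_i$ of its outcome about $\theta_i$ satisfy
\begin{equation*}
\sum_{i=1}^mF_i\le\big(8d+\sqrt{24md}\big)^2 .
\end{equation*}
\end{lemma}

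\begin{proof}
Store each table entry in a register prepared in $\sum_y\sqrt{q_\theta(y)}\ket y$. Let $P$ project on this vector, put $Q=1-P$, and regard $s_i$ as a diagonal operator. Then $Ps_iP=0$. Summing over the entries $j$, define
\begin{equation*}
A_i=\sum_j(Ps_i)^{(j)},\qquad N_i=\sum_j(Qs_iQ)^{(j)} .
\end{equation*}
The total score is $\sum_js_i^{(j)}=N_i+A_i+A_i^\dagger$.

Let $\Psi$ be the final joint state and $E$ the effect of an outcome. The derivative of its probability is $\mathrm{Re}\,\bra\Psi E(N_i+2A_i)\ket\Psi$. By Cauchy--Schwarz,
\begin{equation}\label{eq:F}
F_i\le\|(N_i+2A_i)\Psi\|^2 .
\end{equation}
Both $N_i$ and $A_i$ annihilate the initial state and commute with all operations other than queries.

A query has the form $\mathcal O=\sum_j\ket j\bra j\otimes\mathcal O_j$, where $\mathcal O_j$ acts on the workspace and diagonally on entry $j$. Put $C_i=\mathcal O^\dagger A_i\mathcal O-A_i$. In block $j$ only the term $(Ps_i)^{(j)}$ contributes. Hence $\|C_i\|\le2$ and $\|[C_i,N_i]\|\le4$. The assumption on the scores gives $\sum_is_iPs_i\le1$, so $\sum_i\|C_i\Phi\|^2\le4$ for every unit vector $\Phi$. By the triangle inequality, $(\sum_i\|A_i\Psi\|^2)^{1/2}\le2d$.

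The total score commutes with $\mathcal O$, so $\mathcal O^\dagger N_i\mathcal O=N_i-C_i-C_i^\dagger$. Let $\Psi_t$ be the state just before query $t+1$, with $\Psi_d=\Psi$, and put $u_t^2=\sum_i\|N_i\Psi_t\|^2$. Moving $C_i$ past $N_i$ gives
\begin{equation*}
|\langle N_i\Psi_t,C_i^\dagger\Psi_t\rangle|\le\|C_i\Psi_t\|\,\|N_i\Psi_t\|+4 .
\end{equation*}
Expanding the square therefore yields
\begin{equation*}
u_{t+1}^2\le u_t^2+2(4u_t+4m)+16m\le(u_t+4)^2+24m .
\end{equation*}
By induction $u_d\le4d+\sqrt{24md}$, and \cref{eq:F} gives the claim.
\end{proof}

\subsection{The hard instances}

Put $a=100\epsilon$ and keep $m=\min\{M,\lfloor a^{-2}\rfloor\}$ of the observables. Their eigenvalues are distinct nontrivial characters $\chi_i(y)$ of bit strings $y$. For $\theta\in[-a,a]^m$, so that $\|\theta\|_2\le1$, let $H=\sum_i\theta_i\chi_i$. Let $q_\theta$ have density
\begin{equation*}
1+\tfrac14\big(\sin H-\overline{\sin H}\big)\ge\tfrac12
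\end{equation*}
relative to the uniform distribution, where a bar denotes the uniform average. The derivative of this density in $\theta_i$ is $\frac14(\chi_i\cos H-\overline{\chi_i\cos H})$. By orthonormality of the characters, the assumptions of \cref{lem:fisher} hold. The means $o_i(\theta)=\E_{q_\theta}\chi_i=\frac14\overline{\chi_i\sin H}$ satisfy
\begin{equation}\label{eq:means}
\partial_io_i=\tfrac14\overline{\cos H}\ge\tfrac18,\qquad\|o\|_2\le\tfrac14a\sqrt m .
\end{equation}

Draw a table $f$ of $J$ samples from $q_\theta$, and independent complex Gaussians $\gamma_1,\dots,\gamma_J$ of variance $1/J$. On a flag qubit, an index register and the observed qubits, define
\begin{equation*}
\ket\psi=\frac1{\|\gamma\|}\sum_j\gamma_j\ket{1,j,f(j)},\qquad
\ket\phi=\frac{\ket0-\ket\psi}{\sqrt2},
\end{equation*}
and $U=1-2\ket\phi\bra\phi$. Then $U\ket0=\ket\psi$ and $U=U^\dagger$. Given $\gamma$, one call can be simulated with two queries to $f$. The next lemma lets us treat different runs as independent. Its partial transposition argument is in the spirit of Refs.~\cite{harrow,agl}.

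\begin{lemma}\label{lem:fresh}
Fix $T$. Suppose that $(\gamma,f)$ is drawn afresh for every run instead of once. The change in the output distribution of a protocol with at most $T$ calls tends to zero in total variation as $J\to\infty$, uniformly over the protocols and over $q_\theta$.
\end{lemma}

\begin{proof}
The reflection $U$ can be implemented to diamond-norm error $\eta$ from $O(1/\eta)$ copies of $\phi$, in any dimension~\cite{lmr,kimmel}. At a total cost $O(T\eta)$, each of the at most $T$ runs may thus be replaced by a measurement on $k$ copies, with $k$ independent of $J$. Constants in the rest of this proof depend only on $k$ and $T$. Dropping the normalisation $1/\|\gamma\|$ changes the average state of all copies by $O(J^{-1/2})$ in trace norm.

Fix $f$. The vector $\psi$ is now Gaussian with covariance $\Xi_f=J^{-1}\sum_j\ket{1,j,f(j)}\bra{1,j,f(j)}$. Divide copies sharing one $\gamma$ between two parties. By Wick's theorem their average state is a sum of $O(1)$ terms. In each term some ket slots are paired with bra slots through $\Xi_f$, and the other slots hold $\ket0$ or $\bra0$. The terms with no pair joining the two parties add up to the state obtained from independent $\gamma$.

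Transpose the second party. A pair within one party then contributes a factor $\tr\,\Xi_f=1$ to the trace norm. A pair joining the parties contributes the Hilbert--Schmidt norm of $\Xi_f$, which is $J^{-1/2}$. A test based on one-way classical communication has an effect whose partial transpose lies between $0$ and $1$. It therefore distinguishes shared from independent $\gamma$ with bias $O(J^{-1/2})$.

Apply this with the last run as the second party, then with the previous run, and so on. The second party simulates the later runs itself. This makes $\gamma$ independent in every run at a total cost $O(J^{-1/2})$.

By the same expansion, the state of all copies is now the image of $\Xi_f^{\otimes kT}$ under a linear map that is independent of $f$ and increases the trace norm by a factor $O(1)$. The average of $\Xi_f^{\otimes kT}$ describes $kT$ classical samples $(j,f(j))$. Shared and fresh tables give the same distribution unless an index repeats, which has probability $O(1/J)$. Let $J\to\infty$ and then $\eta\to0$.
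\end{proof}

\subsection{Proof of part (b)}

We may assume $T\le\epsilon^{-2}$. Repeat the protocol a constant number of times and take medians, so that it fails with probability at most $10^{-4}$. As $J\to\infty$, the expected values in $\psi$ converge in probability to $o(\theta)$, uniformly in $\theta$. By \cref{lem:fresh} we can therefore choose $J$, depending only on $\epsilon$, with the following property. With fresh $(\gamma,f)$ in every run, all $m$ estimates are within $2\epsilon$ of $o(\theta)$ except with probability $10^{-3}$.

Project the vector of estimates onto the ball in \cref{eq:means}. The result $\hat o$ satisfies
\begin{equation}\label{eq:mse}
\tfrac1m\E\|\hat o-o\|_2^2\le4\epsilon^2+10^{-3}a^2/4=6.5\times10^{-4}a^2 .
\end{equation}

Give each $\theta_i$ independently the density $a^{-1}\cos^2(\pi\theta_i/2a)$, whose Fisher information is $\pi^2/a^2$. Let $F_i$ now refer to the whole transcript. The van Trees inequality~\cite{gill} states that
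\begin{equation*}
\E(\hat o_i-o_i)^2\ge\frac{(\E\,\partial_io_i)^2}{\E F_i+\pi^2/a^2}.
\end{equation*}
Put $\bar F=m^{-1}\sum_i\E F_i$. If $\bar F\le\pi^2/a^2$, then \cref{eq:means} and Jensen's inequality give a mean squared error of at least $a^2/(128\pi^2)>7\times10^{-4}a^2$. This contradicts \cref{eq:mse}. Hence $\bar F=\Omega(\epsilon^{-2})$.

Conditioned on earlier outcomes, a run with $d\le D$ calls contributes $O(d(D+m))$ to $\sum_iF_i$ by \cref{lem:fisher}. This holds even if $\gamma$ is revealed, since $\gamma$ is independent of $\theta$ and $f$. The chain rule for Fisher information now gives
\begin{equation*}
T\,(1+D/m)=\Omega(\epsilon^{-2}).
\end{equation*}
If $m=M$, this is the claim. Otherwise $m=\Theta(\epsilon^{-2})$. In that case either $T>m$, or every run has at most $m$ calls and we may take $D=m$. Both alternatives give $T=\Omega(\epsilon^{-2})$. \qed

\end{document}
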